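# Single-Heap Lemmas Do Not Close the Fixpoint Gap in Frame Logic Verification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Murali, Balakrishnan, Councilman and Madhusudan verify heap programs by reading recursive definitions as arbitrary fixpoints, and rely on lemmas for facts that hold only of least fixpoints. We show that lemmas about one heap at a time do not always suffice, even if every true lemma is granted and the user may choose the contracts and add definitions over locations. The counterexample is merge sort on linked lists.

With quantifier-free contracts and natural proofs, one cannot verify that it preserves the number of distinct objects the list refers to, over any background theory whose operations do not involve locations or sets of them. Over linear integer arithmetic, one cannot verify that it preserves the sum of the distinct keys, even with quantifiers over locations, integers and sets of locations. In both cases, simple contracts make all verification conditions valid under least fixpoints. In the second setting we find an exact boundary. If $m_a$ is the multiplicity of key $a$, preservation of $\sum_a a\cdot c(m_a)$ is verifiable with definitions of arity at most $r$ if and only if $c$ is a polynomial of degree at most $r$.

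## 1 Introduction

Heap verifiers describe data structures by recursive definitions, whose least fixpoint semantics puts validity beyond any proof procedure. Murali et al. [1] respond with *FO-completeness*: a verifier should prove every verification condition (VC) that holds for all fixpoints of the definitions. They build such verifiers for Frame Logic [2] and for a separation logic that translates into it, using the quantifier instantiation method of natural proofs [3].

***The fixpoint gap.*** A VC may hold for least fixpoints and fail for other fixpoints. In [1] the user handles such VCs by supplying lemmas, for example that every sorted list is a list. A lemma is a Frame Logic formula, so it describes one heap. Facts move between heaps through contracts and frame rules. The authors propose to synthesize the lemmas automatically, which raises a question that their theorems leave open:

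> *If the verification conditions of a program are valid under least fixpoints, is there always a choice of lemmas, auxiliary definitions and contracts that makes the program verifiable?*

We study the question on terms generous to the user, who may:

- add finitely many definitions over locations, even noncomputable ones;
- choose all internal contracts and give procedures ghost parameters;
- assume every true lemma about a single heap, without proof.

*The main result of this paper is that the answer is no, already for merge sort. Strengthening only the background theory does not change the answer, and neither does adding quantifiers to the annotations over linear arithmetic.*

***A lower bound for every background theory.*** Our first theorem concerns the method of [1] itself, with quantifier-free contracts and natural proofs. It cannot verify that merge sort preserves the number of distinct objects that the cells point to (Theorem 4.1). The background theory is arbitrary, provided its operations do not involve locations or sets of locations. The proof splices two correct executions into an incorrect one that satisfies every instance used by the verifier.

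***An exact boundary for linear arithmetic.*** Our second theorem fixes linear integer arithmetic but allows quantifiers over locations, integers and sets of locations, as well as cardinalities. Consider the measure $\sum_a a\cdot c(m_a)$, where $m_a$ counts the cells with key $a$. Its preservation is verifiable with definitions of arity at most $r$ exactly when $c$ is a polynomial of degree at most $r$ (Theorem 5.1). So no arity suffices for the sum of the distinct keys, and the power of auxiliary definitions grows strictly with arity. The proof extracts a Craig interpolant from deep in the recursion and refutes it with a tool from multiparty communication complexity.

These results are consistent with FO-completeness. They show that single-heap lemmas cannot upgrade it to completeness for least fixpoints, however the lemmas are found. They do not cover lemmas that relate two heaps, or ghost code that copies the heap.

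## 2 Frame Logic and Program Verification

We describe the method of [1] abstractly, so that the lower bounds do not depend on the syntax of definitions.

### 2.1 Heaps and Definitions

A *heap* has a finite set $\mathit{Loc}$ of locations containing $\mathit{nil}$, and fields $\mathit{next},\mathit{item}:\mathit{Loc}\to\mathit{Loc}$ and $\mathit{key}:\mathit{Loc}\to\mathbb Z$. The fields of $\mathit{nil}$ are $\mathit{nil}$ and $0$. Considering only finite heaps makes more lemmas true, so it strengthens the lower bounds.

Data values come from a *background structure*, which includes $(\mathbb Z,+,<)$ and has no operation involving locations or sets of locations. Sets of locations come with $\emptyset,\{\cdot\},\cup,\cap,\setminus,\in,\subseteq$.

**Definition 2.1 (Library).** A *library of arity at most $r$* is a finite set of symbols. Each symbol $I$ takes at most $r$ locations and returns a Boolean, a set of locations or a background value. It has an interpretation $I^H$ in every heap $H$. The library also contains a *support* $\mathit{Sp}_I$, which returns a set of locations and is its own support. For heaps $H,H'$ over the same locations we require:

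- **Locality.** Let $\pi$ permute the locations and fix $\mathit{nil}$. If $\pi$ maps the part of $H$ reachable from $\bar u$ isomorphically onto the part of $H'$ reachable from $\pi\bar u$, then $I^{H'}(\pi\bar u)=\pi I^H(\bar u)$. Here $\pi$ fixes Booleans and background values.
- **Framing.** If $H$ and $H'$ agree on the locations in $\mathit{Sp}_I^H(\bar u)$, then $I^{H'}(\bar u)=I^H(\bar u)$.

The definitions allowed in [1], under least fixpoint semantics, form libraries. Locality holds because a definition takes only locations, has no other free variables, and finds new locations only by following fields. Framing is the frame theorem of [2], on which the soundness of [1] rests. A location-valued function is represented by its graph, and any further uninterpreted symbols can be given constant interpretations.

We write $\mathit{List}(x)$ for "$x$ heads an acyclic list ending in $\mathit{nil}$". Its support $\mathit{Cells}(x)$ is then the set of cells of that list.

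### 2.2 Contracts and Verification Conditions

A *contract* consists of a precondition, a postcondition and a *footprint*. The footprint is a term for a set of locations, evaluated on entry. The postcondition may refer to the entry heap through $\mathit{Old}$. A procedure may receive ghost parameters, for which each call supplies terms.

The *frame rule* $\mathit{Fr}(X,H,H')$ says that every location $u\notin X$ has the same fields in $H$ and $H'$, and that for every library symbol $I$,

$$\forall\bar u.\quad \mathit{Sp}_I^H(\bar u)\cap X=\emptyset\ \Rightarrow\ I^{H'}(\bar u)=I^H(\bar u).$$

Its *restriction to $W$* lets $u$ and $\bar u$ range only over $W\subseteq\mathit{Loc}$.

Consider a path through a procedure with footprint $X$. Each heap on the path gets its own copy of the fields and of the library. We collect these hypotheses along the path:

- the precondition, the assignments and the tests;
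- for a write to $u$, the field update and the frame rule for $\{u\}$;
- for a call with footprint $Y$, the callee's postcondition and the frame rule for $Y$.

The VCs demand the following, each from the hypotheses collected before it. Every accessed cell lies in $X$. At each call, the callee's precondition holds and $Y\subseteq X$. At the end, the postcondition holds.

In [1] the footprint is the support of the precondition, and the VCs also track an allocated set. Our program never allocates or frees. Given a verification in the sense of [1], add to each postcondition that its support equals the footprint. The allocated set then stays equal to $X$, and we obtain a verification in our sense.

### 2.3 Lemmas and Proofs

A *lemma* is a sentence about one heap that is true in every heap. The fixpoint equations are lemmas, as is everything provable about one heap by induction. Any lemma may be assumed for any heap of a VC. We consider two settings.

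***The quantifier-free setting.*** This is the setting of [1]. The background structure is arbitrary, contracts are quantifier-free, and lemmas are universal. A VC is *provable* if it has a natural proof. This is a finite set of ground instances of lemmas and of the VC's quantified hypotheses, from which the VC follows by quantifier-free reasoning about sets and background values.

***The quantified setting.*** The background is $(\mathbb Z,+,<)$. Lemmas and contracts may quantify over locations, integers and sets of locations, and may use the cardinality of a set of locations. Ghost parameters have these three sorts. A VC is *provable* if it is a first-order consequence of lemmas.

In this setting a library symbol may also return a *collection*: a relation on $\mathbb Z$ of fixed arity with at most $|\mathit{Loc}|^{O(1)}$ tuples. Collections are accessed by membership atoms, and no variable ranges over them. They cover sets, multisets and sequences of keys. For example, an equation between sets of keys is a formula with one integer quantifier.

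## 3 A Correct Program and Its Verification Conditions

### 3.1 Merge Sort

Merge sort is one of the benchmarks of [1]. We fix the following recursive version.

```
split(x) returns (a, b):
  if x = nil then a := nil; b := nil
  else t := x.next; (b, y) := split(t); x.next := y; a := x

merge(a, b) returns ret:
  if a = nil then ret := b
  else if b = nil then ret := a
  else if a.key <= b.key
    then t := a.next; y := merge(t, b); a.next := y; ret := a
    else t := b.next; y := merge(a, t); b.next := y; ret := b

sort(x) returns ret:
  if x = nil or x.next = nil then ret := x
  else (a, b) := split(x); y := sort(a); z := sort(b); ret := merge(y, z)

main(x) returns ret:
  ret := sort(x)
```

For an integer-valued measure $\mu$ of lists, `main` has precondition $\mathit{List}(x)$, footprint $\mathit{Cells}(x)$ and postcondition

$$\mathit{List}(\mathit{ret})\ \wedge\ \mu(\mathit{ret})=\mathit{Old}(\mu(x)).$$

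We call $\mu$ *verifiable* if some library containing $\mathit{List}$ and $\mu$, together with some contracts for the other three procedures, makes all VCs provable.

The sum of the distinct keys is defined in Frame Logic by

$$\begin{aligned}
\mathit{DSum}(x)&:=\mathit{ite}\big(x=\mathit{nil},\ 0,\ \mathit{New}(x,\mathit{next}(x))+\mathit{DSum}(\mathit{next}(x))\big),\\
\mathit{New}(u,y)&:=\mathit{ite}\big(y=\mathit{nil},\ \mathit{key}(u),\ \mathit{ite}(\mathit{key}(y)=\mathit{key}(u),\ 0,\ \mathit{New}(u,\mathit{next}(y)))\big).
\end{aligned}$$

The number of distinct items, $\mathit{DCount}(x)$, is defined in the same way, except that its helper compares $\mathit{item}$ fields and returns $1$ at $\mathit{nil}$. Let $\mathit{Keys}(x)$ and $\mathit{Items}(x)$ be the sets of keys and items of a list.

**Proposition 3.1 (Validity under Least Fixpoints).** *For $\mu=\mathit{DCount}$ and for $\mu=\mathit{DSum}$, there are quantifier-free contracts whose VCs are all valid under least fixpoint semantics.*

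*Proof.* For $\mathit{DCount}$, give `split`, `merge` and `sort` the same contract. The arguments are disjoint lists, and their cells form the footprint. The results are disjoint lists with, in total, the same cells and the same set of items as the arguments.

In `split` and `merge`, the head cell lies outside the recursive call's footprint. It therefore keeps its item, and it is then prepended to a returned list. In `sort`, each half is untouched while the other is sorted. So these VCs are valid. The VC of `main` is valid because $\mathit{Items}(x)$ determines $\mathit{DCount}(x)$. For $\mathit{DSum}$, use $\mathit{Keys}$ in place of $\mathit{Items}$. ∎

### 3.2 Cutting the Recursion

Both lower bounds apply the VCs in structures that are not real executions. In any structure, say that a call *respects its contract on $W$* if its precondition implies both its postcondition and the frame rule for its footprint, restricted to $W$. We omit $W$ when it contains all locations.

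**Lemma 3.2 (Composition).** *Let a structure interpret the variables and heaps on a path through a procedure. Suppose that:*

1. *the VCs of the path hold with their frame hypotheses restricted to $W$;*
2. *the hypotheses for its assignments, tests and writes hold;*
3. *each call on the path respects its contract on $W$.*

*Then this activation of the procedure respects its contract on $W$.*

*Proof.* Assume the precondition, and let $X$ be the footprint. Moving along the path, the VCs give the precondition of each call, and hence its postcondition and frame rule. At the end they give the procedure's postcondition.

They also place the footprint of every write and call inside $X$. So if $\bar u$ is from $W$ and $\mathit{Sp}_I(\bar u)$ misses $X$ on entry, each step preserves both $I(\bar u)$ and $\mathit{Sp}_I(\bar u)$. Likewise, each step preserves the fields of locations in $W\setminus X$. ∎

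**Corollary 3.3.** *If all VCs are provable, every call in a real execution respects its contract for all values of its ghost parameters. If its precondition holds, it writes only inside its footprint.*

*Proof.* Use induction on the height of the call tree. Real heaps satisfy all lemmas, and real writes satisfy the frame rule by Framing. So Lemma 3.2 applies, and the VCs put each write and each inner footprint inside the caller's footprint. ∎

Fix $k\ge1$ and run `main` on a nonempty list $x_0=x$ whose length is a multiple of $2^k$. The *spine* consists of `main` and the nested activations $\texttt{sort}(x_0),\dots,\texttt{sort}(x_{k-1})$, where $(x_j,b_j)$ is the result of $\texttt{split}(x_{j-1})$. The spine performs no writes itself. It makes $3k+1$ *side calls*, in this order:

- $\texttt{split}(x_0),\dots,\texttt{split}(x_{k-1})$;
- $\texttt{sort}(x_k)$;
- for $j=k,\dots,1$, the call $\texttt{sort}(b_j)$ followed by a `merge`.

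Let $H_0$ be the initial heap and $H_t$ the heap after side call $t$. In $H_k$ the input has been cut into disjoint lists $b_1,\dots,b_k,x_k$. Divide the input into consecutive *blocks* of $2^k$ cells. In each block, the cell at offset $0$ goes to $x_k$, and the cell at offset $2^{j-1}$ goes to $b_j$.

**Lemma 3.4 (Spine).** *Let a structure interpret $H_0,\dots,H_{3k+1}$ and the variables of the spine. Suppose that $\mathit{List}(x)$ holds in $H_0$, that the spine's assignments and tests hold, that its VCs hold with frame hypotheses restricted to $W$, and that every side call respects its contract on $W$. Then*

$$\mu^{H_{3k+1}}(\mathit{ret})=\mu^{H_0}(x).$$

*Proof.* Apply Lemma 3.2 to $\texttt{sort}(x_{k-1}),\dots,\texttt{sort}(x_0)$ and then to `main`. ∎

## 4 Incompleteness over Every Background Theory

**Theorem 4.1 (Natural Proofs Cannot Count Distinct Items).** *For every background structure, $\mathit{DCount}$ is not verifiable in the quantifier-free setting.*

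A deep recursive call has too few ghost parameters to see all the lists waiting on the stack. We change whether its result shares one object with a list it cannot see, and then hide that object from all sets.

*Proof.* Suppose $\mathit{DCount}$ is verifiable. Let $k$ be one more than the number of ghost location parameters of `sort`.

Consider the location terms in the natural proofs of the spine's VCs, in the contracts of the side calls, and in the ghost arguments. Replace ghost parameters by the terms passed for them. Let $D$ bound the nesting of fields in the resulting terms.

***Inputs.*** For a large $n$ and a matrix $s\in\{0,1\}^{k\times n}$, take a list of $D+1+kn$ blocks in which cell number $p$ has key $p$. Let $W$ consist of $\mathit{nil}$ and the cells of the first $D+1$ blocks.

Index the other blocks by pairs $(j,i)$ with $j\le k$ and $i\le n$. For each pair add two objects $o_{ji},o'_{ji}$, whose fields are $\mathit{nil}$ and $0$. In block $(j,i)$:

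- the cell at offset $2^{j-1}$, which goes to $b_j$, has item $o_{ji}$;
- the cell $v_{ji}$ at offset $0$, which goes to $x_k$, has item $o_{ji}$ if $s_{ji}=0$, and $o'_{ji}$ otherwise.

All other items are $\mathit{nil}$. Let $R(s)$ be the execution on this input. Its lists at the start and at the end have $\mathit{DCount}=1+kn+\sum s_{ji}$.

Keys, $\mathit{next}$ fields and program variables do not depend on $s$. The spine's variables point into the first block. In each $H_t$, following $\mathit{next}$ gives $\mathit{nil}$ or advances by at most $2^k$ cells. So all the terms considered above take values in $W$, even if different heaps $H_t$ are taken from different executions.

***Erasing two objects.*** The *relevant sets* of $R(s)$ are the singletons of elements of $W$, and the values in $H_0,\dots,H_{3k+1}$ of the library symbols that return sets of locations, on tuples from $W$. Their number is at most some $B$ independent of $n$ and $s$.

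Two locations are *twins* if they lie in the same relevant sets. A pair $(j,i)$ is *hidden* in $R(s)$ if each of $o_{ji},o'_{ji}$ has a twin outside $\{o_{ji},o'_{ji}\}$. Otherwise this two-element set contains a whole class of twins. Hence at most $2^B$ pairs are not hidden.

Let $(j,i)$ be hidden, and write $o,o'$ for its objects. *Erasure* deletes $o$ and $o'$ from every set of locations. Let $\rho$ send $o$ and $o'$ to twins outside $\{o,o'\}$, and fix all other locations.

The *lifting* map $S\mapsto\rho^{-1}(S)$ is injective on sets avoiding $o,o'$. It preserves $\emptyset,\cup,\cap,\setminus$ and membership of elements of $W$. It sends the erasure of each relevant set back to that set. This proves:

> **(E)** Take a quantifier-free formula about $R(s)$ that applies library symbols and set operations only to locations in $W$. It holds after erasure if and only if it holds in $R(s)$ with its set parameters lifted.

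Write $s^{ji}$ for $s$ with entry $(j,i)$ flipped, and choose $s$ and $i$ uniformly at random. For each $j$, the pair $(j,i)$ fails to be hidden in $R(s)$ with probability at most $2^B/n$. The same bound holds for $R(s^{ji})$, since $(s^{ji},i)$ is also uniform. For $n>2k\cdot2^B$ we can therefore fix $s$ and $i$ such that, for every $j$, the pair $(j,i)$ is hidden in both $R(s)$ and $R(s^{ji})$.

In $R(s)$, the call $\texttt{sort}(x_k)$ has $k-1$ ghost location arguments. Fix $j$ such that none of them is a cell of $b_j$. Put $R=R(s)$, $R'=R(s^{ji})$ and $v=v_{ji}$.

***The spliced structure.*** Let $\mathcal M$ take $H_0,\dots,H_k$ from $R$ and $H_{k+1},\dots,H_{3k+1}$ from $R'$, with $o,o'$ erased. Ghost parameters take the values of the terms passed for them. We check the hypotheses of Lemma 3.4.

The list condition, assignments and tests hold as they do in $R$. Each lemma instance in the natural proofs is a universal truth about one heap, applied to some values. It is true in that real heap for the lifted values, so it is true in $\mathcal M$ by (E). The frame instances in these proofs are on $W$. Hence the spine's VCs hold with frame hypotheses restricted to $W$.

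Every side call except $\texttt{sort}(x_k)$ has both of its heaps in $R$ or both in $R'$. It respects its contract on $W$, by Corollary 3.3 for the lifted ghost values and by (E).

***The call $\texttt{sort}(x_k)$.*** Its ghost arguments are computed from $H_0,\dots,H_k$, so they lift to the values they have in $R$. Assume its precondition in $\mathcal M$. By (E) it also holds in $R$. Let $X$ be the footprint in $R$, and let $K,K'$ be the exit heaps in $R,R'$. These two heaps differ only in $\mathit{item}(v)$.

By Corollary 3.3 and (E), the postcondition holds after erasure with exit heap $K$. Its location terms take values in $W$ and outside $b_j$, since following $\mathit{next}$ never leaves a list. Outside $b_j$, only $v$ points to $o$ or $o'$.

So for a tuple $\bar u$ of such values, the transposition of $o$ and $o'$ maps the part of $K$ reachable from $\bar u$ onto that of $K'$. By Locality, $I^K(\bar u)$ and $I^{K'}(\bar u)$ agree after erasure. The postcondition therefore also holds with exit heap $K'$.

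The real call runs `split` on $x_k$, which writes every cell of $x_k$. So $v\in X$ by Corollary 3.3, and $K'$ agrees with $H_k$ outside $X$. If $\bar u$ is from $W$ and its support misses the footprint in $\mathcal M$, then by (E) its support misses $X$ in $R$. Framing gives $I^{K'}(\bar u)=I^{H_k}(\bar u)$. Thus the frame rule holds on $W$.

Lemma 3.4 now says that the final count of $R'$ equals the initial count of $R$. They differ by one, a contradiction. ∎

## 5 The Power of Quantified Lemmas over Linear Arithmetic

A cardinality operator defeats the last example, through the lemma $\mathit{List}(x)\Rightarrow\mathit{DCount}(x)=|\mathit{Items}(x)|$. The quantified setting has this operator and much more.

For $c:\mathbb N\to\mathbb Z$ with $c(0)=0$, define

$$\mu_c(x)=\sum_{a\in\mathbb Z}a\cdot c(m_a(x)),$$

where $m_a(x)$ is the number of cells of the list $x$ with key $a$. We treat $\mu_c$ as a unary library symbol with the same support as $\mathit{List}$, equal to $0$ on non-lists.

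**Theorem 5.1 (Arity Equals Degree).** *Let $r\ge1$. In the quantified setting, $\mu_c$ is verifiable with a library of arity at most $r$ if and only if $c$ is a polynomial of degree at most $r$.*

**Corollary 5.2.** *In the quantified setting, $\mathit{DSum}$ is not verifiable with any library. For every $d\ge3$, some measure defined by binary Frame Logic definitions is verifiable with arity $d$ but not with arity $d-1$.*

*Proof.* $\mathit{DSum}$ is $\mu_c$ for $c(m)=\min(m,1)$, which is not a polynomial.

For the second claim take $c(m)=\binom md$. Let $P_j(u,y)=\mathit{key}(u)\binom mj$, where $m$ is the multiplicity of $\mathit{key}(u)$ in the list $y$. Pascal's rule defines $P_0,\dots,P_{d-1}$ by recursion on $y$, and

$$\mu_c(x)=\mu_c(\mathit{next}(x))+P_{d-1}(x,\mathit{next}(x)).\qquad∎$$

### 5.1 From Proofs to Formulas

Contracts may relate two heaps. Nevertheless, a verification must be able to recover the measure from the single heap $H_k$.

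**Lemma 5.3 (Interpolation).** *Suppose $\mu$ is verifiable in the quantified setting with a given library, and let $k\ge1$. There is a formula $\theta(g)$ over that library, about $H_k$ and the spine's program variables, with the following property. In every real execution on a nonempty list of whole blocks, $\mu^{H_0}(x)$ is the unique integer satisfying $\theta$.*

*Proof.* By compactness, the spine's VCs follow from finitely many lemmas, each assumed for one $H_t$. That a side call respects its contract for all ghost values is a sentence about two consecutive heaps.

The hypotheses of Lemma 3.4 therefore follow from $\gamma_1\wedge\gamma_2$, where the sentence $\gamma_1$ mentions only the heaps $H_0,\dots,H_k$ and $\gamma_2$ mentions only $H_k,\dots,H_{3k+1}$. By Corollary 3.3, both are true in every such execution. For a new integer constant $g$,

$$\gamma_1\wedge g=\mu^{H_0}(x)\ \models\ \gamma_2\Rightarrow g=\mu^{H_{3k+1}}(\mathit{ret}).$$

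Craig's theorem [4] says that any first-order entailment has an intermediate sentence in the common vocabulary. Apply it with all three sorts and their built-in operations shared, and call the interpolant $\theta(g)$. In a real execution, the left side shows that $\mu^{H_0}(x)$ satisfies $\theta$. The right side shows that $\theta$ has at most one solution. ∎

### 5.2 The Lower Bound

Suppose $c$ is not a polynomial of degree at most $r$. Write $\Delta^kc(0)=\sum_j(-1)^{k-j}\binom kj c(j)$. Newton's formula $c(m)=\sum_k\Delta^kc(0)\binom mk$ gives some $k>r$ with $\Delta^kc(0)\neq0$. Assume that $\mu_c$ is verifiable with arity at most $r$, and take $\theta$ from Lemma 5.3.

For $s\in\{0,1\}^{k\times n}$, use an input of $n$ blocks. In block $i$, the cell at offset $2^{j-1}$ has key $2^is_{ji}$. All other keys are $0$, and all items are $\mathit{nil}$. The measure of this input is

$$G(s)=\sum_{i=1}^n2^i\,c(s_{1i}+\dots+s_{ki}).$$

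Write $H(s)$ for its heap $H_k$. The pointers of $H(s)$ do not depend on $s$, and row $j$ of $s$ affects only keys in $b_j$. By Locality, the value of a library symbol on a fixed tuple depends on at most $r$ rows.

Let $V$ be the rational span of the functions $\{0,1\}^{k\times n}\to\mathbb Q$ that depend on at most $r$ rows.

**Lemma 5.4 (Few Candidates; proof in Appendix A).** *For each $n$ there is a set $F\subseteq V$ of size at most $n^{O(1)}$ such that every $s$ satisfies $G(s)=f(s)$ for some $f\in F$.*

We contradict this lemma by showing that $F$ must be exponentially large. Fix $f\in V$. Let $A=\{s:f(s)=G(s)\}$, and let $\delta$ be the density of $A$.

Choose matrices $s^0,s^1$ independently and uniformly. For $\omega\in\{0,1\}^k$, the *corner* $s^\omega$ takes its row $j$ from $s^{\omega_j}$.

All $2^k$ corners lie in $A$ with probability at least $\delta^{2^k}$. To see this, let $p_j$ be the probability that all corners with $\omega_{j+1}=\dots=\omega_k=0$ lie in $A$. Then $p_0=\delta$. Condition on everything except the two copies of row $j$. These copies are independent and identically distributed, so Cauchy–Schwarz gives $p_j\ge p_{j-1}^2$.

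Define the mixed difference

$$\partial h=\sum_\omega(-1)^{k-|\omega|}h(s^\omega).$$

It vanishes if $h$ ignores some row. Since $k>r$, we get $\partial f=0$. On bits, $c(z_1+\dots+z_k)$ is a multilinear polynomial whose top coefficient is $\Delta^kc(0)$. Hence

$$\partial G=\Delta^kc(0)\sum_{i=1}^n2^i\prod_{j=1}^k(s^1_{ji}-s^0_{ji}).$$

The $n$ products are independent and lie in $\{-1,0,1\}$. Each is nonzero with probability $2^{-k}$. The sum is zero only if all of them are zero, because the last nonzero term outweighs the earlier ones.

When all corners lie in $A$ we have $\partial G=\partial f=0$. Therefore

$$\delta^{2^k}\le(1-2^{-k})^n,\qquad\text{so}\qquad\delta\le\exp(-n/4^k).$$

Thus $|F|\ge\exp(n/4^k)$. For large $n$ this contradicts Lemma 5.4, proving the "only if" direction of Theorem 5.1. ∎

### 5.3 The Matching Upper Bound

Let $c$ have degree at most $r$, so that $Nc(m)=\sum_{d=1}^r\alpha_dm^d$ for some integers $N>0$ and $\alpha_d$. For sets of cells and $1\le d\le r$, put

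$$M(A_1,\dots,A_d)=\sum_a a\prod_{i=1}^d\big|\{u\in A_i:\mathit{key}(u)=a\}\big|.$$

This is additive over disjoint unions in each argument.

***Library.*** A *piece* is a single cell or the set of cells of a list, so one location names it. For each $\tau\in\{\text{cell},\text{list}\}^d$, add a symbol $\Phi_\tau(z_1,\dots,z_d)$ for the value of $M$ on the pieces of these kinds named by $\bar z$.

These symbols have Frame Logic definitions. If all the kinds are "cell", then $\Phi_\tau$ is the common key, or $0$ if the keys differ. Otherwise take the first $i$ of kind "list". Then $\Phi_\tau$ is $0$ if $z_i=\mathit{nil}$, and otherwise is the sum of the values for the cell $z_i$ and for the list $\mathit{next}(z_i)$. The support lies within the named pieces.

For disjoint unions of boundedly many pieces, $M$ is a sum of such terms. Its independence of the chosen decomposition is a lemma.

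***Contracts.*** For `split`, `merge` and `sort`, the arguments are disjoint lists whose cells form the footprint $X$. The results are disjoint lists whose cells also form $X$. In addition, the postcondition states:

> **(∗)** For $d\le r$, the value $M(A_1,\dots,A_d)$ is unchanged whenever each $A_i$ is either $X$ or a piece disjoint from $X$.

This is a formula with universal quantifiers over the names of the pieces. A piece disjoint from $X$ remains the same piece, by the frame rule.

***Verification conditions.*** The claims about lists, cells and footprints follow by unfolding $\mathit{List}$ and applying the frame rule. It remains to prove (∗).

Before each write or call, $X$ is a disjoint union of at most three pieces named by program variables. The footprint $Y$ of that step is a union of some of them. By additivity, $M(A_1,\dots,A_d)$ is a sum of terms in which each argument is $Y$ or a piece disjoint from $Y$. It suffices that the step preserves each term.

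A call does so by its own clause (∗). A write has $Y=\{u\}$ and changes no key. There are three cases.

1. No argument is $Y$. The frame rule applies.
2. Every argument is $Y$. The term equals $\mathit{key}(u)$ in both heaps.
3. Some argument is $Y$, and another is a piece $A$ disjoint from $Y$. If no cell of $A$ has the key of $u$, the term is $0$ in both heaps. Otherwise let $u'\in A$ have that key. In each heap, replacing every argument $\{u\}$ by $\{u'\}$ leaves the term unchanged, and case 1 applies to the new term.

Apart from the hypotheses of the VC, every fact used here is a lemma. Finally, the VC of `main` follows from (∗) and the lemma that, for a list $x$,

$$N\mu_c(x)=\sum_{d=1}^r\alpha_d\,M(\underbrace{\mathit{Cells}(x),\dots,\mathit{Cells}(x)}_{d}).$$

This completes the proof of Theorem 5.1. ∎

## 6 Related Work

The closest work is [1], whose verification conditions we analyze. It builds on Frame Logic [2] and on the completeness theorem for natural proofs [3]. There are related completeness results for functional programs [5] and for fold/unfold reasoning in separation logic [6]. The latter work explains failed proofs by nonstandard models, which guide the user towards missing lemmas. Lemma synthesis [7] automates the search for lemmas. These works study a given formula. Our lower bounds range over all lemmas, libraries and contracts for a given program.

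Completeness relative to an oracle for true assertions is due to Cook [8]. It can fail when the assertion language is too weak [9, 10], and Presburger arithmetic is a standard example of an inexpressive language. Section 5 belongs to this tradition. It differs in that the user may extend the language by arbitrary libraries, and contracts with valid VCs already exist. That first-order interpolation over finite structures fails on counting properties is also classical [11], and this is the intuition behind Section 4.

The individual tools are known. Turning a proof into an interpolant and applying a communication lower bound is Krajíček's method [12]. The Cauchy–Schwarz argument is that of Babai, Nisan and Szegedy [13]. Appendix A adapts Cooper's quantifier elimination [14], in the spirit of collapse theorems for databases over interpreted structures [15]. Arity lower bounds for auxiliary data also appear in dynamic complexity [16], for quantifier-free updates. We are not aware of an earlier arity threshold for the verification of a fixed heap program.

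## 7 Conclusions

For the method of [1], some valid verification conditions stay out of reach of every single-heap lemma, even after the definitions and contracts are redesigned. For the measures $\mu_c$ in the quantified setting, we determined exactly when such lemmas succeed.

The examples also indicate what is missing. With the contracts of Proposition 3.1, only the VC of `main` mentions the measure. It follows from the statement that two lists *in different heaps* with the same key set have the same $\mathit{DSum}$, or the analogous statement for items. A lemma language or synthesizer that is to handle these examples can therefore be extended with statements about two heaps.

Our two lower bounds use different measures. We have not shown that one example resists arbitrary background theories and quantified annotations at the same time. We also leave open how far two-heap lemmas close the gap in general.

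## A Proof of Lemma 5.4

A *form* in integer variables $\bar z$ is an expression $\bar a\cdot\bar z+f(s)$, where $\bar a$ is an integer vector and $f\in V$ is integer-valued. Signs are negative, zero or positive.

Call a formula $\varphi(\bar z)$ *controlled* if there are constants $C,Q\ge1$ such that, for each $n$, some set $L$ of forms satisfies:

- $|L|\le(n+1)^C$, and all entries of the vectors $\bar a$ have absolute value at most $C$;
- for each fixed $s$ and fixed values of the location and set variables, the truth of $\varphi$ in $H(s)$ depends only on the signs of the forms in $L$ and on $\bar z\bmod Q$.

We show by induction that every formula is controlled, treating program variables as free location variables. By introducing quantified variables, we may assume that no atom contains nested terms. There are $2^kn+1$ locations, and hence polynomially many tuples $\bar u$ for each library symbol.

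***Atoms.*** An atom without integer variables needs no forms, and an arithmetic atom needs one.

- For $z=|S|$, use the forms $z-h$ with $0\le h\le|\mathit{Loc}|$.
- For $z=I(\bar u)$, use $z-I^{H(s)}(\bar u)$ for all tuples $\bar u$. Treat $z=\mathit{key}(u)$ in the same way.
- For membership $\bar z\in I(\bar u)$ in a collection, let $f_{\bar u,h}(s)$ be the $h$-th smallest integer occurring in $I^{H(s)}(\bar u)$, or $0$ if there is none. Use all forms $z_i-f_{\bar u,h}(s)$. Polynomially many $h$ suffice, by the size bound on collections.

Each function of $s$ used here depends on at most $r$ rows, so it lies in $V$.

***Connectives and non-integer quantifiers.*** For Boolean connectives, unite the sets of forms and multiply the moduli. A quantifier over locations or sets of locations needs no new forms, since $L$ works for every value of the quantified variable.

***Integer quantifiers.*** Let $\varphi(y,\bar z)$ be controlled by $C$, $Q$ and $L$, and put $\Lambda=C!$. Multiply each form that mentions $y$ by a nonzero integer to bring it into the shape $\Lambda y-t(\bar z,s)$. Let $T$ consist of these forms $t$ and of $0$. Fix $s$ and all variables except $y$. Then:

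> **(†)** If $\varphi$ has a witness $y$, it has one with $|\Lambda y-t|\le\Lambda Q$ for some $t\in T$.

Indeed, take a witness for which $\Lambda y$ is as close to $T$ as possible. If the distance exceeded $\Lambda Q$, we could move $y$ by $Q$ towards the nearest $t$. This would preserve all signs and residues and reduce the distance.

So $\exists y\,\varphi$ holds exactly when, for some $t\in T$ and $|h|\le\Lambda Q$, the number $(t+h)/\Lambda$ is an integer and a witness. This depends only on:

- the signs of the forms $t+h-t'$ for $t,t'\in T$;
- the signs of the forms in $L$ that do not mention $y$;
- $\bar z\bmod\Lambda Q$.

These are polynomially many forms with bounded coefficients, so $\exists y\,\varphi$ is controlled. Universal quantifiers follow by negation.

***Conclusion.*** The formula $\theta(g)$ is controlled, and its only solution in $H(s)$ is $G(s)$. Apply (†) with $y=g$ and no other integer variables. It gives $G(s)=(t(s)+h)/\Lambda$ for some $t\in T$ and $|h|\le\Lambda Q$. The functions $(t+h)/\Lambda$ lie in $V$, and there are polynomially many of them. They form the required set $F$. ∎
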